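# On the Worst-Case Accumulation of Estimation Bias in Double DQN

Claude

*Autonomous unpublished manuscript*

## Abstract

Double DQN counters overestimation by using the target network as a second value estimator. We determine how approximation errors accumulate under this design, in a model where each target period fits its targets up to an entrywise error $\epsilon$. Let $H=1/(1-\gamma)$ be the effective horizon. The worst-case long-run underestimation is exactly $(1+\gamma)\epsilon H^2$, and the worst-case loss of the greedy policy has order $\epsilon H^3$. Both are an order of $H$ above the classical bounds for DQN.

Our main result is that no adversary is needed. For all large $H$, independent uniform errors attain both orders in expectation, from every initialization, in a deterministic MDP with at most $H$ states and at most two actions per state. Under the same errors, the expected loss of DQN is $O(\epsilon H^{3/2}\sqrt{\log H})$ on every MDP of this size.

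We then consider lower bounds on the target that are computed from the two networks, are monotone and equivariant to shifts and scaling, and do not exceed the DQN target. We characterize those that reduce the error to $\epsilon H$ under arbitrary bounded errors. All others leave a worst-case underestimation of order $\epsilon H^2$.

## 1 Introduction

Value-based reinforcement learning repeatedly fits a value function to targets computed from its own earlier estimates. Every fit is imprecise, so the reliability of an algorithm depends on how it propagates errors. Thrun and Schwartz (1993) modeled these errors as independent zero-mean noise and showed that the maximum in Q-learning turns them into overestimation. Double Q-learning (van Hasselt, 2010) responds by selecting an action with one estimator and evaluating it with another. Its standard deep version, Double DQN (van Hasselt et al., 2016), selects with the online network and evaluates with the target network.

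Ren et al. (2021) moved the discussion from the bias of a single step to the bias of stationary solutions. They showed that underestimation can give double Q-learning non-optimal fixed points, and they proposed a lower bound on the target as a partial remedy. Their work raises two questions. How large can the accumulated underestimation be? Which lower bounds control it?

In their analytical model, both estimators are fitted to a shared target. The estimators then differ by at most $2\epsilon$, and the accumulated bias is $O(\epsilon H)$, as for DQN. In Double DQN, which their Atari experiments use, the two estimators are consecutive iterates. Their difference is itself an accumulated error, and each backup can convert it into new underestimation.

In this paper, we show that this second accumulation occurs even under the independent errors that motivate double estimation. The table lists long-run worst-case bounds. Its last column concerns expected loss on MDPs with at most $H$ states and at most two actions per state.

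| Algorithm | Underestimation | Policy loss, bounded errors | Policy loss, i.i.d. uniform errors |
|---|---|---|---|
| DQN | $\le\epsilon H$ | $\le 2\epsilon H^2$ | $O(\epsilon H^{3/2}\sqrt{\log H})$ |
| Double Q-learning, shared target | $O(\epsilon H)$ | $O(\epsilon H^2)$ | $O(\epsilon H^2)$ |
| **Double DQN** | $\Theta(\epsilon H^2)$ | $\Theta(\epsilon H^3)$ | $\Theta(\epsilon H^3)$ |
| Double DQN with the lower bound $F_\star$ of Section 4 | $\le\epsilon H$ | $\le2\epsilon H^2$ | $\le2\epsilon H^2$ |

Theorem 1 gives the upper bounds for Double DQN. Theorem 2, the main result, matches their orders with independent errors. Theorem 3 answers the second question for a natural class of lower bounds that need no planner and no additional network. These are worst-case results. The constants in Theorem 2 are very small, and we make no claim about typical benchmark tasks.

## 2 Background

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ with $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. The available actions may depend on the state. An action may terminate the episode, after which the value is zero. We write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The Bellman optimality operator $\mathcal TQ=R+\gamma P\max_aQ(\cdot,a)$ has the unique fixed point $Q^*$, and $V^*=\max_aQ^*(\cdot,a)$. The *loss* of a stationary policy $\pi$ is $V^*-V^\pi$. Unmarked norms are maximum norms.

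DQN (Mnih et al., 2015) with approximation errors $\|e_k\|\le\epsilon$ is modeled by

$$Q_k=\mathcal TQ_{k-1}+e_k. \tag{1}$$

In the long run its value error is at most $\epsilon H$, and the loss of its greedy policy is at most $2\epsilon H^2$ (Bertsekas and Tsitsiklis, 1996).

In the shared-target model of Ren et al. (2021), two tables equal $R+\gamma PV_{k-1}$ up to separate errors of size at most $\epsilon$. One table selects an action, and the other evaluates it to give $V_k$. Thus $V_k$ is within $3\epsilon$ of the exact backup of $V_{k-1}$, and the same classical bounds hold up to constants.

## 3 On the Accumulation of Errors in Double DQN

In this section, we first state the model and bound its errors. We then show that independent errors attain the orders of these bounds, and describe the mechanism.

### 3.1 Modeling Approximation Error in Double DQN

Let $Q_k$ be the online network at the moment of the $k$-th target update. During the preceding period, the target network was $Q_{k-1}$.

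**Definition 1 (Runs of Double DQN).** A run with error level $\epsilon>0$ is a sequence $(Q_k)_{k\ge0}$ such that, for $k\ge1$,

$$\pi_k(s)\in\arg\max_aQ_k(s,a),\qquad V_k(s)=Q_{k-1}(s,\pi_k(s)),\qquad Q_k=R+\gamma PV_k+e_k, \tag{2}$$

where $\|e_k\|\le\epsilon$. We write $M_k(s)=\max_aQ_k(s,a)$.

As in Eq. (1), $e_k$ is the difference between the online network and its own expected regression target at the end of the period. No assumption is made about the function class or the optimizer.

Eq. (2) is implicit, because the action is selected by the network being fitted. Our upper bounds hold for every run. In the MDP of Theorem 2, the initialization and the errors almost surely determine a unique run.

**Theorem 1 (Error Propagation).** *Every run with error level $\epsilon$ satisfies*

$$\limsup_k\max_{s,a}(Q_k-Q^*)\le\epsilon H,\qquad \limsup_k\max_{s,a}(Q^*-Q_k)\le(1+\gamma)\epsilon H^2,$$

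$$\limsup_k\|V^*-V^{\pi_k}\|\le2\epsilon H^3.$$

*These bounds remain valid if $V_k(s)$ in Eq. (2) is replaced by any value between $Q_{k-1}(s,\pi_k(s))$ and $M_{k-1}(s)$. For Double DQN and every $\gamma$, the bound $(1+\gamma)\epsilon H^2$ is the exact supremum over MDPs and runs.*

The upper bounds are proved in Appendix A.1. The following example proves the last assertion.

**An Illustrative Example.** Two single-action states $o_0,o_1$ lead to each other with zero reward. With errors $e_k(o_j)=(-1)^{k+j}\epsilon$, Eq. (2) is solved by

$$Q_k(o_j)=(-1)^{k+j}\epsilon H. \tag{3}$$

A third state $x$ has actions $a,b_0,b_1$. Action $a$ is a self-loop with reward $0$ and error $-\epsilon$. Action $b_j$ has reward $-g<0$, and has the same successor and error as $o_j$. Hence $Q_k(x,b_j)=-g+Q_k(o_j)$.

In every period one of $b_0,b_1$ has online value $-g+\epsilon H$ and target value $-g-\epsilon H$. Selecting it gives $V_k(x)=-g-\epsilon H$ and $Q_k(x,a)=-\gamma g-\epsilon H$. This selection is strictly greedy whenever $g<2\epsilon H^2$, so we have a run. Since $Q^*(x,a)=0$, the underestimation is $\gamma g+\epsilon H$. It tends to $(1+\gamma)\epsilon H^2$ as $g\uparrow2\epsilon H^2$.

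### 3.2 Independent Errors Attain the Worst Case

The example relies on errors whose signs are coordinated forever. Along a fixed path, independent errors add up to only about $\epsilon\sqrt H$, so one might expect much smaller effects.

Fix a distribution $\nu$ on $[-1,1]$ with mean zero and no atoms. In the *independent error model*, the variables $e_k(s,a)/\epsilon$ are i.i.d. with law $\nu$ over all $k,s,a$, and $Q_0$ is deterministic. The uniform law gives the setting of Thrun and Schwartz (1993) and of the illustrative example of Ren et al. (2021). The greedy policy of DQN does benefit from independence.

**Proposition 1.** *There is an absolute constant $C$ such that, in the independent error model and in every MDP, the greedy policies $\pi_k$ of Eq. (1) satisfy*

$$\limsup_k\mathbb E\|V^*-V^{\pi_k}\|\le C\epsilon H^{3/2}\sqrt{\log(2|\mathcal S||\mathcal A|)}.$$

For Double DQN, independence does not improve the worst-case orders.

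**Theorem 2 (Main Result).** *There are constants $c>0$ and $H_0$, depending only on $\nu$, with the following property. For every $H\ge H_0$ and $\epsilon>0$, there is a deterministic MDP with at most $H$ states, at most two actions per state, rewards in $[-\epsilon H^2,0]$, and a state $s_0$, such that Double DQN in the independent error model satisfies*

$$\mathbb E\big[V^*(s_0)-\max_aQ_k(s_0,a)\big]\ge c\,\epsilon H^2,\qquad \mathbb E\big[V^*(s_0)-V^{\pi_k}(s_0)\big]\ge c\,\epsilon H^3$$

*for every initialization $Q_0$ and all sufficiently large $k$.*

The proofs are deferred to Appendices A.2 and A.3.

**Remark.** Take $\epsilon=H^{-2}$, so that the rewards lie in $[-1,0]$. The expected loss of Double DQN is then at least $cH$, a constant fraction of the whole range of values. On the same MDP, the long-run expected loss of DQN tends to zero as $H\to\infty$.

### 3.3 Diagnosing the Amplification

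The construction combines three effects. We describe them informally here.

**A Rise Produces a Larger Fall.** Suppose that a suboptimal action has just risen by $\rho$ and barely overtakes the optimal action. Double DQN selects it and reports its old value, which is about $\rho$ below the best online value. At a predecessor state, this drop lets a still worse action be selected. Along a chain of order $H$ states, a single rise of size $\rho$ produces a fall of order $\rho H$.

**A Fall Aligns Independent Errors.** An imminent fall can make a state select a route that is one step longer than usual. The same error term then appears in two consecutive iterates. At the preceding state, selection and evaluation become correlated, which restores the maximization bias for one period. Over order $H$ layers, these biases add up to a rise of order $\epsilon H$ between two consecutive iterates.

**A Fall Traps the Greedy Policy.** When a fall of size $G$ reaches a state, a loop with cost almost $G$ briefly looks better than moving on. The stationary greedy policy follows the loop forever and loses order $GH$.

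The MDP applies the first effect, then the second, then the first again, and finally the third:

$$\text{rise }\epsilon\ \to\ \text{fall }\epsilon H\ \to\ \text{rise }\epsilon H\ \to\ \text{fall }\epsilon H^2\ \to\ \text{loss }\epsilon H^3.$$

A chance fluctuation starts this sequence once in order $H$ periods, and its consequences last for order $H$ periods. They are therefore present with constant probability at every late time.

## 4 Doubly Bounded Targets from the Two Networks

The doubly bounded estimator of Ren et al. (2021) takes the larger of the double estimate and a lower bound supplied by a planner. In this section, we keep this form and ask which lower bounds computed from the two networks remove the extra factor of $H$.

### 4.1 Algorithmic Framework

Let all states share an action set $\mathcal A$ with $|\mathcal A|\ge2$. Write $q,\bar q\in\mathbb R^{\mathcal A}$ for the online and target values at a state.

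**Definition 2 (Admissible Lower Bounds).** A real-valued function $F(q,\bar q)$ is admissible if

1. it is nondecreasing in every entry;
2. $F(\lambda q+t\mathbf 1,\lambda\bar q+t\mathbf 1)=\lambda F(q,\bar q)+t$ for all $\lambda>0$ and $t\in\mathbb R$;
3. $F(q,\bar q)\le\max_a\bar q_a$.

An *$F$-run* is a run in which $V_k$ in Eq. (2) is replaced by

$$V_k(s)=\max\big\{Q_{k-1}(s,\pi_k(s)),\ F(Q_k(s,\cdot),Q_{k-1}(s,\cdot))\big\}.$$

The choice $F=\min_a\bar q_a$ gives Double DQN, and $F=\max_a\bar q_a$ gives DQN. Means and quantiles of $\bar q$ are admissible. So is the maxmin operator of Lan et al. (2020), applied to the two networks:

$$F_\star(q,\bar q)=\max_a\min\{q_a,\bar q_a\}.$$

**Theorem 3 (Characterization of Effective Lower Bounds).** *Let $F$ be admissible, and consider the condition*

$$\max\{\bar q_b,F(q,\bar q)\}\ge F_\star(q,\bar q)\qquad\text{for all }q,\bar q\text{ and all }b\in\arg\max_aq_a. \tag{4}$$

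*(a) If Eq. (4) holds, every $F$-run with error level $\epsilon$ satisfies $\limsup_k\|Q_k-Q^*\|\le\epsilon H$ and $\limsup_k\|V^*-V^{\pi_k}\|\le2\epsilon H^2$.*

*(b) Otherwise, there is $\theta>0$, depending only on $F$, such that for every $\gamma$ and $\epsilon$, some MDP has an $F$-run with error level $\epsilon$ and a state $x$ with $V^*(x)-M_k(x)\ge\theta\gamma^3\epsilon H^2/3$ for all $k$.*

The proof is deferred to Appendix A.4. Part (b) chooses the errors and the initialization adversarially.

Theorem 1 applies to every $F$-run, so the worst-case underestimation in this class is either at most $\epsilon H$ or of exact order $\epsilon H^2$. For example, the lower bound $0.99\max_a\bar q_a+0.01\min_a\bar q_a$ still has quadratic order.

### 4.2 Trade-Off between One-Step and Accumulated Bias

By Theorem 3, $F_\star$ gives the smallest target in this class whose accumulated error is linear in $H$. It therefore also determines the smallest one-step overestimation that such a guarantee requires.

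**Proposition 2.** *Consider two actions with true value zero, and let the four entries of $q,\bar q$ be independent and uniform on $[-\epsilon,\epsilon]$. For every admissible $F$ satisfying Eq. (4), the bounded estimate on the left of Eq. (4) has expectation at least $\epsilon/10$. Equality holds for $F_\star$.*

The proof is in Appendix A.5. The corresponding expectations are $0$ for Double DQN and $\epsilon/3$ for DQN. Within this class, zero one-step bias at a tie is thus incompatible with linear accumulation. The shared-target estimator has both properties, at the cost of training a second network.

## 5 Related Work

Most analyses of estimation bias concern a single backup (Thrun and Schwartz, 1993; van Hasselt, 2010; van Hasselt et al., 2016; Lan et al., 2020). Anschel et al. (2017) study how independent errors contribute to the variance of DQN. The closest work is Ren et al. (2021), from which we take the focus on stationary solutions and the form of the bounded target. Nagarajan et al. (2025) show empirically that using the target network as the second estimator differs from training two networks. Statistical analyses of double Q-learning (Xiong et al., 2020; Weng et al., 2020; Zhao et al., 2021) treat sampling noise in the original two-table algorithm. Fan et al. (2020) and Weissmann et al. (2026) analyze target networks that both select and evaluate.

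Approximate value iteration, policy iteration and modified policy iteration all have loss $O(\epsilon H^2)$ (Bertsekas and Tsitsiklis, 1996; Scherrer et al., 2015). Our proof of Theorem 1 follows that literature in controlling one side of a residual first. The costly loops in the last part of our construction adapt its tightness examples (see also Scherrer and Lesner, 2012), which use adversarial errors. Efroni et al. (2019) show that selecting with a lookahead value while evaluating with an older one can destroy contraction. Bertsekas and Yu (2012) repair asynchronous policy iteration by bounding the evaluation with a stored value, an idea related to Theorem 3(a). We are not aware of earlier tight error propagation bounds for Double DQN, under either adversarial or independent errors.

## 6 Conclusion

In this paper, we showed that using the target network as a second estimator lets approximation errors accumulate twice. In the model of Eq. (2), the worst-case underestimation of Double DQN is quadratic in the horizon and its worst-case policy loss is cubic. Bounded independent zero-mean errors suffice to reach both orders. An admissible lower bound restores the classical worst-case guarantees exactly when it lifts the target to at least the maxmin value of the two networks. Whether every other admissible lower bound also fails under independent errors remains open.

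## A Omitted Statements and Proofs

### A.1 Upper Bounds on Error Propagation

*Proof of the upper bounds in Theorem 1.* We use only $Q_{k-1}(s,\pi_k(s))\le V_k(s)\le M_{k-1}(s)$. Define

$$D_k=\|(Q_k-Q_{k-1})_+\|,\qquad E_k^+=\|(Q_k-Q^*)_+\|,\qquad E_k^-=\|(Q^*-Q_k)_+\|.$$

For every state $s$ and $k\ge1$,

$$V_{k+1}(s)\le M_k(s)=Q_k(s,\pi_k(s))\le Q_{k-1}(s,\pi_k(s))+D_k\le V_k(s)+D_k. \tag{5}$$

Since $Q_{k+1}-Q_k=\gamma P(V_{k+1}-V_k)+e_{k+1}-e_k$, and since $V_k\le M_{k-1}\le V^*+E^+_{k-1}$, we obtain

$$D_{k+1}\le\gamma D_k+2\epsilon,\qquad E_k^+\le\gamma E_{k-1}^++\epsilon. \tag{6}$$

Hence $\limsup D_k\le2\epsilon H$ and $\limsup E_k^+\le\epsilon H$.

Eq. (5) also gives $V_k\ge M_k-D_k\ge V^*-E_k^--D_k$. Therefore $E_k^-\le\gamma(E_k^-+D_k)+\epsilon$, and

$$\limsup E_k^-\le H(2\gamma\epsilon H+\epsilon)=(1+\gamma)\epsilon H^2.$$

Finally, greediness gives $V^*(s)-Q^*(s,\pi_k(s))\le E_k^++E_k^-$. Summing along the trajectory of $\pi_k$,

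$$\|V^*-V^{\pi_k}\|\le H(E_k^++E_k^-). \tag{7}$$

The right side has limit superior at most $H(\epsilon H+(1+\gamma)\epsilon H^2)=2\epsilon H^3$. ∎

### A.2 DQN under Independent Errors

We use the following inequality of Talagrand (1996). If $f$ is convex and $L$-Lipschitz in the Euclidean norm, and its arguments are independent variables in $[-1,1]$, then

$$\mathbb P(|f-\operatorname{median}f|\ge t)\le4\exp(-t^2/(16L^2)).$$

*Proof of Proposition 1.* Rescale so that $\epsilon=1$. Since $\mathcal T$ is monotone and convex, each $Q_k(s,a)$ is a convex function of $e=(e_1,\dots,e_k)$. Replacing $e$ by $e'$ changes it by at most

$$\sum_i\gamma^{k-i}\|e_i-e_i'\|\le\sqrt H\,\|e-e'\|_2.$$

Talagrand's inequality and a union bound give $\mathbb E\|Q_k-\mathbb EQ_k\|\le C'\sqrt{H\log(2|\mathcal S||\mathcal A|)}$ for an absolute constant $C'$.

Running Eq. (1) from $Q_0$ with errors $e_2,\dots,e_{k+1}$ produces a table with the law of $Q_k$. By contraction, this table is within $\gamma^k\|Q_1-Q_0\|$ of $Q_{k+1}$. Thus $\|\mathbb EQ_{k+1}-\mathbb EQ_k\|\to0$. Since $\|\mathcal TQ_k-Q_k\|\le\|Q_{k+1}-Q_k\|+1$,

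$$\limsup_k\mathbb E\|\mathcal TQ_k-Q_k\|\le2C'\sqrt{H\log(2|\mathcal S||\mathcal A|)}+1.$$

Both $Q^*$ and $Q^{\pi_k}$ are within $H\|\mathcal TQ_k-Q_k\|$ of $Q_k$. The loss is therefore at most $2H\|\mathcal TQ_k-Q_k\|$, which proves the claim. ∎

### A.3 A Bad Case for Double DQN under Independent Errors

This section proves Theorem 2.

**Conventions.** By scaling, take $\epsilon=1$. Let $n=\lfloor H/200\rfloor$, so that $\gamma^j\ge1-j/H\ge0.9$ for $j\le20n$. Throughout, $H$ is sufficiently large in terms of $\nu$. The notation $\pm t$ stands for a quantity in $[-t,t]$.

Let $\xi_0,\dots,\xi_3$ be independent, each distributed as the difference of two independent samples from $\nu$. Define

$$\mu=\tfrac12\,\mathbb E\Big[|\xi_0|\,\mathbf 1\big\{\max_{1\le j\le3}|\xi_j|<|\xi_0|/4\big\}\Big].$$

Such a difference is almost surely nonzero, and lies in every neighborhood of zero with positive probability. Hence $0<\mu\le1$. Set

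$$\rho=\mu n/4,\qquad G_0=\rho n,\qquad J=\lfloor G_0/(10H)\rfloor,\qquad G_j=\gamma^2G_{j-1}-3H.$$

Then $J\le n$, and $G_j\ge\gamma^{2j}G_0-3Hj\ge0.6G_0$ for $j\le J$. Also $G_0=\Theta(H^2)$ and $J=\Theta(H)$, with constants depending only on $\nu$.

A *relay* to $s'$ is a state $s$ with a single action, which has reward zero and leads to $s'$. For $k\ge2$ it satisfies

$$V_k(s)=\gamma V_{k-1}(s')+e_{k-1}(s).$$

**The MDP.** It has five parts. Unspecified rewards are zero.

1. *Seed.* Relays $y_1\to y_2\to\dots\to y_n$ end in termination. At state $x_0$, action $a$ terminates, and action $b$ leads to $y_1$ with reward $-c_0$. The number $c_0\in[110,n+2]$ is chosen below.

2. *First cascade.* For $1\le j\le n$, action $a$ at $x_j$ leads to $x_{j-1}$. Action $b$ leads to $y_1$ with reward $-c_j$, where $c_j=c_0+100j$.

3. *Alignment layers.* Let $z_0=x_n$ and $g_\ell=10n+13\ell$. For $1\le\ell\le n$ and $i\in\{1,2\}$, there are a relay $f^i_\ell$ to $z_{\ell-1}$, a relay $\tilde f^i_\ell$ to $f^i_\ell$, and a state $h^i_\ell$. At $h^i_\ell$, action $a$ leads to $f^i_\ell$, and action $b$ leads to $\tilde f^i_\ell$ with reward $-g_\ell$. At $z_\ell$, action $i$ leads to $h^i_\ell$.

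4. *Second cascade.* Let $u_0=z_n$, and add relays $y''\to y'\to z_n$. For $1\le j\le n$, action $a$ at $u_j$ leads to $u_{j-1}$. Action $b$ leads to $y''$ with reward $-d_j$, where $d_j=40n+\rho j$.

5. *Corridor.* Let $w_0=u_n$. For $1\le j\le J$, action $a$ at $w_j$ leads to a new relay to $w_{j-1}$. Action $b$ has reward $-G_j$ and leads to a new relay back to $w_j$. The distinguished state is $s_0=w_J$.

There are $10n+3+3J\le H$ states, and all rewards lie in $[-H^2,0]$. Every state has a zero-reward action, so $V^*=0$ and $Q^*=R$.

Every cycle contains a relay, at which $V_k$ is already determined by $Q_{k-1}$. Thus Eq. (2) is solved by back-substitution. Ties have probability zero, because the errors $e_k(s,\cdot)$ have no atoms and are independent of $V_k$ at the successors of $s$. The run is therefore almost surely unique.

By Eq. (6), there is a deterministic $k_0>n+1$, depending on $Q_0$, such that

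$$D_k\le3H\quad\text{and}\quad Q_k\le R+2H\qquad(k\ge k_0). \tag{8}$$

Below, $\tau\ge k_0+8n$, so all iterates that we use satisfy Eq. (8).

**The Seed.** Put

$$W_k=V_k(y_1)=\sum_{i=1}^n\gamma^{i-1}e_{k-i}(y_i).$$

The triples $(W_k,e_k(x_0,a),e_k(x_0,b))$ use disjoint sets of errors, so they are i.i.d. over $k$. We say that the seed *fires* at time $k$ if $\pi_k(x_0)=b$, that is, if

$$\Xi_k:=\gamma W_k+e_k(x_0,b)-e_k(x_0,a)>c_0.$$

Since $\Xi_k$ has no atoms, we can choose $c_0$ so that this has probability $p=1/(28n)$. Clearly $c_0\le n+2$. By the central limit theorem, $\mathbb P(\Xi_k>110)$ and $\mathbb P(W_k\le0)$ both tend to $1/2$ as $H\to\infty$. Hence $c_0\ge110$ and $\mathbb P(W_k\le0)\ge0.4$.

Let $\mathcal E_\tau$ be the event that the seed fires at $\tau$, does not fire during $[\tau-7n,\tau-1]$, and $W_{\tau-1}\le0$. Independence and a union bound give

$$\mathbb P(\mathcal E_\tau)\ge p(0.4-7np)\ge p/7.$$

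**Lemma 1 (First Fall).** *On $\mathcal E_\tau$, for $0\le j\le n$ and $k\in[\tau-7n+j,\tau-1]$, we have $\pi_k(x_j)=a$ and $|V_k(x_j)|\le j+1$. Moreover,*

$$V_\tau(x_n)\le-100n,\qquad V_{\tau+1}(x_n)\ge\gamma V_\tau(x_n).$$

*Proof.* The first claim holds for $j=0$, since $V_k(x_0)=e_{k-1}(x_0,a)$ when the seed does not fire. At such times $\gamma W_k\le c_0+2$, so $Q_k(x_j,b)\le-100j+3$. For $j\ge1$, induction gives $Q_k(x_j,a)\ge-j-1$ on the stated interval. So $a$ is selected, and

$$V_k(x_j)=\gamma V_{k-1}(x_{j-1})+e_{k-1}(x_j,a). \tag{9}$$

This proves the first claim.

At time $\tau$ we have $\gamma W_\tau>c_0-2$, so $Q_\tau(x_j,b)\ge-100j-3$. Whenever $b$ is selected at $x_j$,

$$V_\tau(x_j)=-c_j+\gamma W_{\tau-1}\pm1\le-c_j+1. \tag{10}$$

It is selected at $x_0$. If it is selected at $x_{j-1}$, then, using $c_{j-1}\le H$,

$$Q_\tau(x_j,a)\le-\gamma c_{j-1}+2\le-c_{j-1}+3\le-100j-7.$$

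So $b$ is selected at every $x_j$, and $V_\tau(x_n)\le-100n$.

Finally, $V_{\tau+1}(x_n)$ is an entry of $Q_\tau(x_n,\cdot)$, whose smaller entry is $Q_\tau(x_n,a)\ge\gamma V_\tau(x_{n-1})-1$. Eq. (10) gives $V_\tau(x_{n-1})\ge V_\tau(x_n)+98$, which proves the last claim. ∎

**The Alignment Layers.** Each layer delays the fall by three periods. We therefore write

$$X^\ell_t=V_{\tau+3\ell+t-3}(z_\ell),\qquad\Delta^\ell_t=X^\ell_{t+1}-\gamma X^\ell_t.$$

The fall is at index $t=3$. The new rise will appear between indices $0$ and $1$.

**Lemma 2 (A Rise of Order $H$).** *On $\mathcal E_\tau$, for $0\le\ell\le n$:*

- *(i) $|X^\ell_t|\le n+1+3\ell\le5n$ for $-5n\le t\le1$;*
- *(ii) $\Delta^\ell_1\ge-g_\ell-7$ and $\Delta^\ell_3\ge-g_\ell-7$;*
- *(iii) $X^\ell_3\le-100n\gamma^{3\ell}+3\ell\le-87n$.*

*Moreover, there is an event $\mathcal E^*_\tau\subseteq\mathcal E_\tau$ of probability at least $p/14$ on which $\Delta^n_0\ge2\rho$.*

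*Proof.* Lemma 1 gives (i)–(iii) for $\ell=0$. Assume them for $\ell-1$. Write $X,\Delta$ for layer $\ell-1$ and $X',\Delta'$ for layer $\ell$, and let $g=g_\ell\le23n$.

*Step 1: the equations of one layer.* With $m=\tau+3\ell-6$, we have $X_t=V_{m+t}(z_{\ell-1})$. Name the errors of layer $\ell$ as follows:

$$\eta^i_t=e_{m+t}(f^i_\ell),\qquad\alpha^i_t=e_{m+t+1}(h^i_\ell,a),$$

$$\beta^i_t=\gamma e_{m+t}(\tilde f^i_\ell)+e_{m+t+1}(h^i_\ell,b),\qquad\zeta^i_t=e_{m+t+2}(z_\ell,i).$$

These variables are mutually independent. The two entries of $Q_{m+t+1}(h^i_\ell,\cdot)$ are

$$A^i_t=\gamma^2X_t+\gamma\eta^i_t+\alpha^i_t,\qquad B^i_t=-g+\gamma^3X_{t-1}+\gamma^2\eta^i_{t-1}+\beta^i_t.$$

The value $Z^i_t=V_{m+t+2}(h^i_\ell)$ equals $A^i_t$ if $A^i_{t+1}>B^i_{t+1}$, and equals $B^i_t$ otherwise. We have

$$A^i_{t+1}-B^i_{t+1}=g+\gamma^2\Delta_t\pm5, \tag{11}$$

$$X'_t=\gamma Z^{I_t}_t+\zeta^{I_t}_t,\qquad I_t=\arg\max_i\,(\gamma Z^i_{t+1}+\zeta^i_{t+1}). \tag{12}$$

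*Step 2: the selections at $h^i_\ell$ are forced.* Let $T=\{-5n,\dots,1\}\cup\{3\}$. For $-5n\le t\le0$, (i) gives $\Delta_t\ge-10n$. Together with (ii), this gives $\Delta_t\ge-g+6$ for all $t\in T$. By Eq. (11), $Z^i_t=A^i_t$ for $t\in T$ and both $i$.

For $t=2$, (i) and (ii) give $X_2\ge-28n$, and then (iii) gives $\Delta_2\le-59n$. The right side of Eq. (11) is negative, so $Z^i_2=B^i_2$ for both $i$.

*Step 3: the induction.* Put $\phi^i_t=\gamma^2\eta^i_t+\gamma\alpha^i_t+\zeta^i_t$. For $t\in T$,

$$X'_t=\gamma^3X_t+\phi^{I_t}_t=\gamma^3X_t\pm3. \tag{13}$$

This proves (i) and (iii) for $\ell$. Whichever actions are selected at index $t+1$, the value $X'_{t+1}$ equals either $\gamma^3X_{t+1}\pm3$ or $-\gamma g+\gamma^4X_t\pm4$. For $t\in\{1,3\}$, it follows that

$$\Delta'_t\ge\min\{\gamma^3\Delta_t,-\gamma g\}-7\ge-g-7.$$

This proves (ii).

*Step 4: the gain of one layer.* Substituting $Z^i_1=A^i_1$ and $Z^i_2=B^i_2$ into Eq. (12), and dropping terms that do not depend on $i$, gives

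$$I_0=\arg\max_i\phi^i_1,\qquad I_1=\arg\max_i\,(\gamma^3\eta^i_1+\gamma\beta^i_2+\zeta^i_2). \tag{14}$$

By Eq. (13),

$$\Delta'_0=\gamma^3\Delta_0+\omega_\ell,\qquad\omega_\ell=\phi_1^{I_1}-\gamma\phi_0^{I_0}.$$

Use Eq. (14) to define $I_0$, $I_1$ and $\omega_\ell$ on the whole probability space. Then $\omega_\ell$ depends only on the errors of layer $\ell$, and $|\omega_\ell|\le6$.

The index $I_0$ is independent of $(\phi^1_0,\phi^2_0)$, and $I_1$ is independent of $(\alpha^i_1,\zeta^i_1)_{i=1,2}$. Hence $\mathbb E\omega_\ell=\gamma^2\,\mathbb E\eta_1^{I_1}$. Let

$$\sigma=\eta^1_1-\eta^2_1,\qquad\xi=\gamma(\beta^1_2-\beta^2_2)+\zeta^1_2-\zeta^2_2.$$

The pair $(\sigma,\xi)$ has the law of $(\xi_0,\gamma^2\xi_1+\gamma\xi_2+\xi_3)$. In particular, $\xi$ is symmetric and independent of $\sigma$. Since $\gamma^3>3/4$,

$$\mathbb E\eta_1^{I_1}=\tfrac12\mathbb E\big[\sigma\operatorname{sign}(\gamma^3\sigma+\xi)\big]=\tfrac12\mathbb E\big[|\sigma|\mathbf 1\{|\xi|<\gamma^3|\sigma|\}\big]\ge\mu.$$

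*Step 5: summing the gains.* On $\mathcal E_\tau$,

$$\Delta^n_0=\gamma^{3n}\Delta^0_0+\sum_{\ell=1}^n\gamma^{3(n-\ell)}\omega_\ell.$$

Unroll Eq. (9) in $\Delta^0_0=V_{\tau-2}(x_n)-\gamma V_{\tau-3}(x_n)$. Up to $\pm2$, the result is a fixed linear combination of $2n$ distinct errors at $x_1,\dots,x_n$, with coefficients in $[-1,1]$.

Thus $\Delta^n_0=S_\tau\pm2$ on $\mathcal E_\tau$, where $S_\tau$ is a sum of independent variables that involve no error of the seed. In particular, $S_\tau$ is independent of $\mathcal E_\tau$. Its mean is at least $0.9\mu n$, and its variance is at most $38n$. By Chebyshev's inequality, $\mathbb P(S_\tau\ge\mu n/2+2)\ge1/2$. Take $\mathcal E^*_\tau=\mathcal E_\tau\cap\{S_\tau\ge\mu n/2+2\}$. ∎

**The Second Cascade and the Corridor.** Let $\tau'=\tau+3n$, the time at which the fall reaches $z_n$.

**Lemma 3 (Second Fall).** *On $\mathcal E^*_\tau$, we have $V_k(u_n)\ge-30n$ for $k\in[\tau'-4n,\tau'-1]$, and $V_{\tau'}(u_n)\le-G_0$.*

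*Proof.* Write $X_t=X^n_t=V_{\tau'+t-3}(u_0)$. The two relays give

$$Q_k(u_j,b)=-d_j+\gamma^3V_{k-2}(u_0)\pm3.$$

For $k\in[\tau'-5n,\tau'-1]$, parts (i) and (ii) of Lemma 2 give $V_k(u_0)\ge-29n$ and $Q_k(u_j,b)\le-35n+3$. By induction on $j$, for $k\in[\tau'-5n+j,\tau'-1]$, both $Q_k(u_j,a)$ and $Q_{k-1}(u_j,a)$ are at least $-29n-j$. So $a$ is selected and $V_k(u_j)\ge-29n-j$. This proves the first claim.

At time $\tau'$, Lemma 2 gives $Q_{\tau'}(u_1,a)\le-78n+1$ and $Q_{\tau'}(u_1,b)\ge-46n-3$. So $b$ is selected at $u_1$. If $b$ is selected at $u_{j-1}$, then $V_{\tau'}(u_{j-1})=-d_{j-1}+\gamma^3X_0\pm3$, and

$$Q_{\tau'}(u_j,b)-Q_{\tau'}(u_j,a)\ge\gamma^3\Delta^n_0-(d_j-\gamma d_{j-1})-7.$$

Here $\gamma^3\Delta^n_0\ge1.8\rho$, while $d_j-\gamma d_{j-1}=\rho+d_{j-1}/H\le1.01\rho+1$. The difference is positive, so $b$ is selected at every $u_j$ with $j\ge1$. Hence $V_{\tau'}(u_n)\le-d_n+5n+3\le-G_0$. ∎

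**Lemma 4 (A Moving Trap).** *On $\mathcal E^*_\tau$, for $1\le j\le J$, we have $\pi_{\tau'+j}(w_j)=b$ and $V_{\tau'+j}(w_j)\le-G_j+2H$.*

*Proof.* We prove the value bound by induction, together with

$$V_k(w_j)\ge-30n-2j\qquad\text{for }k\in[\tau'-4n+2j,\ \tau'+j-1]. \tag{15}$$

Lemma 3 gives both for $j=0$. For $j\ge1$,

$$Q_k(w_j,a)=\gamma^2V_{k-1}(w_{j-1})\pm2,\qquad Q_k(w_j,b)=-G_j+\gamma^2V_{k-1}(w_j)\pm2.$$

By induction, $Q_k(w_j,a)\ge-30n-2j$ for $k\in[\tau'-4n+2j-1,\tau'+j-1]$. By Eq. (8), $Q_k(w_j,b)\le-G_j+2H<-32n$. So $a$ is selected on this interval, and Eq. (15) follows.

At $k=\tau'+j$, Eq. (15) gives $Q_k(w_j,b)\ge-G_j-32n-2$, whereas

$$Q_k(w_j,a)\le\gamma^2(-G_{j-1}+2H)+2\le-G_j-H+2.$$

Since $H\ge200n$, action $b$ is selected. Then $V_k(w_j)=Q_{k-1}(w_j,b)\le-G_j+2H$ by Eq. (8). ∎

*Proof of Theorem 2.* Suppose that $\mathcal E^*_\tau$ occurs.

For $k=\tau'+j$ with $1\le j\le J$, the policy $\pi_k$ selects $b$ somewhere in the corridor. Started at $s_0$, it reaches the first such state within $2J$ steps. It then pays at least $0.6G_0$ every two steps forever. Hence

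$$V^*(s_0)-V^{\pi_k}(s_0)\ge\frac{0.6\,G_0\gamma^{2J}}{1-\gamma^2}\ge\frac{G_0H}4. \tag{16}$$

For $k=\tau'+J+i$ with $0\le i<J$, Lemma 4 and Eqs. (5) and (8) give

$$M_k(s_0)\le-0.6G_0+2H+3H(i+1)\le-0.3G_0+2H\le-G_0/4. \tag{17}$$

Now fix any sufficiently large $k$. Each of Eqs. (16) and (17) is implied by $\mathcal E^*_\tau$ for $J$ consecutive values of $\tau$. These $J$ events are disjoint, because $J\le7n$ and $\mathcal E_\tau$ excludes firing in the preceding $7n$ periods. So each of the two inequalities holds with probability at least

$$\frac{Jp}{14}=\frac J{392n},$$

which is bounded below by a positive constant depending only on $\nu$.

On the remaining outcomes, the loss is nonnegative and $M_k(s_0)\le2H$ by Eq. (8). Since $V^*(s_0)=0$ and $G_0=\Theta(H^2)$, taking expectations proves both claims. ∎

### A.4 The Characterization of Effective Lower Bounds

*Proof of Theorem 3(a).* Since $V_k\le M_{k-1}$, Appendix A.1 gives $\limsup E_k^+\le\epsilon H$. Apply Eq. (4), and bound $F_\star$ from below by its term at an optimal action. This gives $V_k\ge V^*-\max\{E_k^-,E_{k-1}^-\}$, and hence

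$$E_k^-\le\gamma\max\{E_k^-,E_{k-1}^-\}+\epsilon.$$

It follows that $E_k^-\le\max\{\epsilon H,\gamma E_{k-1}^-+\epsilon\}$, so $\limsup E_k^-\le\epsilon H$. Eq. (7) bounds the loss. ∎

*Proof of Theorem 3(b).* If Eq. (4) fails, there are $q,\bar q$, an action $b\in\arg\max q$, and an action $a$ with

$$\max\{\bar q_b,F(q,\bar q)\}<\min\{q_a,\bar q_a\}.$$

Necessarily $a\ne b$. Shift and rescale so that the right side is zero and all entries are at least $-1$. Let $q^0$ equal $0$ at $a$ and $b$, and $-1$ elsewhere. Let $\bar q^0$ equal $0$ at $a$, and $-1$ elsewhere. Then $q^0\le q$ and $\bar q^0\le\bar q$, so monotonicity gives

$$\theta:=-F(q^0,\bar q^0)>0.$$

Also $\theta\le1$, because $F(-\mathbf 1,-\mathbf 1)=-1$.

We represent a single-action state by identical actions with identical errors and initial values. At such a state the lower bound has no effect, since $F\le\max_a\bar q_a$.

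Let $v=-\theta\gamma^3\epsilon H^2/3$. The MDP consists of the states $o_0,o_1$ of Eq. (3), two error-free relays $x''\to x'\to x$, and a state $x$ with the following actions.

- Action $a$ has zero reward and zero error, and leads to $x'$ or $x''$ with equal probability.
- Action $b$ has reward $v-\epsilon H$, and has the same successor and error as $o_0$. Its value is $v$ for even $k$ and $v-2\epsilon H$ for odd $k$.
- Every other action terminates with reward $v-2\epsilon H$ and has zero error.

All rewards are nonpositive, and $V^*(x)=0$.

Initialize $o_0,o_1$ and the actions other than $a$ by the values just described. Put $V_0(x)=V_{-1}(x)=Q_0(x,a)=v-2\epsilon H$, and initialize the relays by $Q_0(x')=\gamma V_0(x)$ and $Q_0(x'')=\gamma^2V_{-1}(x)$. Then, for $k\ge1$,

$$Q_k(x,a)=\tfrac12\big(\gamma^2V_{k-1}(x)+\gamma^3V_{k-2}(x)\big).$$

We show by induction that $Q_k(x,a)<v$, that $V_k(x)\le v$, and that $V_k(x)\le v-2\theta\epsilon H$ for even $k$. The initial values satisfy these bounds. For $k\ge1$, one of $k-1,k-2$ is even, so

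$$Q_k(x,a)\le\gamma^3(v-\theta\epsilon H)<v,$$

where the last step uses $1-\gamma^3<3/H$. Next, $V_k(x)\le M_{k-1}(x)\le v$.

For even $k$, action $b$ is strictly greedy and its target value is $v-2\epsilon H$. Moreover,

$$Q_k(x,\cdot)\le v\mathbf 1+2\epsilon Hq^0,\qquad Q_{k-1}(x,\cdot)\le v\mathbf 1+2\epsilon H\bar q^0.$$

The lower bound is therefore at most $v-2\theta\epsilon H$, and so is $V_k(x)$. This completes the induction. In particular, $M_k(x)\le v$ for all $k$. ∎

### A.5 The One-Step Bias of the Bounded Target

*Proof of Proposition 2.* Let $b$ maximize $q$, and let $a$ be the other action. Under Eq. (4), the bounded estimate is at least

$$\max\big\{\bar q_b,\min\{q_a,\bar q_a\}\big\},$$

with equality for $F_\star$. The inner minimum equals $\min\{q_1,q_2,\bar q_a\}$. It is distributed as the minimum of three independent uniform variables, and is independent of $\bar q_b$.

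Map $[-\epsilon,\epsilon]$ affinely onto $[0,1]$, and call the image of this minimum $Y$. Then $\mathbb EY^2=1/10$, and the maximum has expectation $\mathbb E(1+Y^2)/2=11/20$. Mapping back gives $\epsilon/10$. ∎
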